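# A two-sided formula for the Wasserstein distance of projection determinantal processes on surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a projection determinantal point process with $N$ points, kernel $K$ and first intensity $N+O(\sqrt N)$ on a closed surface $\mathbb M$. We prove that the Wasserstein distance from its empirical measure to the normalized volume satisfies
$$N\,W_2^2=\frac{|\mathbb M|}{4\pi N}\iint |K(x,y)|^2\log\big(1+N d(x,y)^2\big)\,dx\,dy+O(1),$$
with an error bounded in $L^1$ uniformly in the kernel. This decides for which of these kernels the factor $\sqrt{\log N}$ in García Arias's upper bound can be removed. For the spherical harmonics of degrees $L-H\le \ell<L$ on $\mathbb S^2$, the right-hand side is $\log(L/H)+O(1)$. More generally, the spectral sum of the smoothing inequality equals $W_2^2$ up to $O(1/N)$ for every $N$-point process whose heat-smoothed fluctuations have at most Poisson size in $L^q$, for some $q>2$. If such processes have a local limit, that limit determines the mean of the term of order $1/N$. The condition $q>2$ cannot be relaxed to $q=2$.

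**Keywords:** Determinantal point process · Harmonic ensemble · Wasserstein distance · Smoothing inequality

## 1. Introduction

The points of a determinantal point process (DPP) repel each other, and in dimension two this repulsion can change the speed of equidistribution. The empirical measure of any $N$ points on a surface is at Wasserstein distance $\gtrsim N^{-1/2}$ from the volume, while independent points only reach $N^{-1/2}\sqrt{\log N}$ [1].

García Arias [10] proved that every projection DPP with constant first intensity on a surface satisfies $\mathbb EW_2\lesssim N^{-1/2}\sqrt{\log N}$. Extending work of Borda, Grabner and Matzke [5], he removed the logarithm for several ensembles. These include the harmonic ensemble of a two-point homogeneous surface, and the DPPs on the torus whose frequencies fill the balls of a norm. The harmonic ensemble of a general manifold was treated in [11]. All of these results are upper bounds, and those of [5, 10] come from Borda's smoothing inequality [4], which uses only the first two intensities. We ask when the logarithm is really present, and how much that inequality loses.

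For independent points much is known. Caracciolo, Lucibello, Parisi and Sicuro [7] predicted that $W_2^2$ behaves like a regularized squared $H^{-1}$ norm. Ambrosio, Stra and Trevisan [3] proved this to leading order. Goldman, Huesmann and Otto [12] reduced the error to $O(\log\log N/N)$ on the torus, and Xu [21] has expanded the expected bipartite cost on surfaces up to $o(1/N)$. We claim nothing new for independent points.

For dependent points, sufficient conditions for the optimal rate appear in [6, 17]. The condition of Lachièze-Rey and Yogeshwaran [17] is a logarithmic moment of the pair correlation of a stationary hyperuniform process. Huesmann and Leblé [15] bound the transport cost of a stationary process by a multiple of its Coulomb energy. They show that the converse fails in general, and prove it up to a constant factor when the local number of points is almost surely bounded.

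Here we obtain matching upper and lower bounds with an additive error, without assuming independence, invariance or decay of correlations. The key step is to write $W_2^2$ exactly as an integral over a family of penalized transport problems. Each of them is one step of the scheme of Jordan, Kinderlehrer and Otto [16] for a quadratic energy. The integral identity is the one behind De Giorgi's variational interpolation [2, Section 3.1], and the penalized problem for atomic measures is used in numerical analysis [9]. What we add is a linearization of the minimizers whose error is integrable over all scales. The results are the following.

- We compute $NW_2^2$ up to a bounded term for all projection DPPs with first intensity $N+O(\sqrt N)$ on a closed surface.
- On $\mathbb S^2$, bands of spherical harmonics realize every rate between the optimal one and that of independent points. For a fixed number of eigenspaces we find the exact asymptotic gain over independent points.
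- On $\mathbb T^2$, the optimal rate can fail if the norm in [10] is replaced by a continuous quasi-norm.
- Under a moment condition of order $q>2$, the first two intensities determine $N\,\mathbb EW_2^2$ up to a bounded term. An example shows that the bounded term is unavoidable, and that moments of order two do not suffice.

## 2. Background

We fix a smooth compact connected Riemannian surface $\mathbb M$ without boundary, of area $|\mathbb M|$. Integrals and the norms $\|\cdot\|_p$ refer to the normalized volume $\operatorname{Vol}$, and a density is identified with the measure it defines. The operator $\Delta=-\operatorname{div}\nabla$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and real orthonormal eigenfunctions $\varphi_m$. For points $x_1,\dots,x_N$ we write
$$\mu=\frac1N\sum_n\delta_{x_n},\qquad X_g=\sum_n g(x_n).$$

### 2.1. Determinantal point processes

Let $K$ denote both an orthogonal projection of rank $N$ in $L^2(\mathbb M)$ and its kernel. The associated projection DPP has $N$ points and joint intensities $\det(K(x_i,x_j))$. We use the following standard facts [13, 19], where $g$ is real and bounded:
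$$\int|K(x,y)|^2dy=K(x,x),\quad \operatorname{Var}X_g\le\int g(x)^2K(x,x)\,dx,\quad \mathbb Ee^{X_g}=\det\big(I+K(e^g-1)K\big).\tag{1}$$

### 2.2. Wasserstein distance

The quantity $W_p^p(\mu,\nu)$ is the minimum of $\int d(x,y)^p\,d\pi$ over the couplings $\pi$ of $\mu$ and $\nu$. We abbreviate $W_2=W_2(\mu,\operatorname{Vol})$. At time $1/N$, the smoothing inequality [4] reads
$$W_2\le CN^{-1/2}+2\sqrt S,\qquad S:=\frac1{N^2}\sum_{m\ge1}\frac{e^{-\lambda_m/N}}{\lambda_m}X_{\varphi_m}^2 .$$

### 2.3. The heat kernel

Let $P_t=e^{-t\Delta}$, with kernel $p_t$, and put $u_t=P_t\mu-1$. Write $d=d(x,y)$. For all $t>0$ and $j=1,2$,
$$\frac{e^{-Cd^2/t}}{C\min(t,1)}\le p_t(x,y)\le \frac{Ce^{-d^2/(Ct)}}{\min(t,1)},\qquad |\nabla_y^j\log p_t(x,y)|\le Ct^{-j/2}\Big(1+\frac d{\sqrt t}\Big)^j.\tag{2}$$
For $t\le 1$ these bounds are in [18] and [14]. For $t\ge1$ they follow from positivity and the spectral gap.

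The first bound gives a constant $C_0\ge1$ such that $(1+d/\sqrt t)^kp_t\lesssim_k p_{C_0t}$ for each $k\geq 0$. Hence, for $1\le p\le\infty$ and $j=1,2$,
$$\int d^k p_t\,dy\lesssim_k t^{k/2},\qquad\|\nabla^jP_tf\|_p\lesssim t^{-j/2}\|f\|_p,\qquad \|f-P_tf\|_1\lesssim\sqrt t\,\|\nabla f\|_1 .\tag{3}$$
The third estimate follows from the second, because $\int g(f-P_tf)=\int_0^t\int\langle\nabla P_\tau g,\nabla f\rangle\,dx\,d\tau$. Finally, the short-time expansion [8, Chapter VI] gives, uniformly in $x$ and $y$,
$$p_t(x,y)=\frac{|\mathbb M|}{4\pi t}e^{-d^2/(4t)}+O(1),\qquad 0<t\le1.\tag{4}$$

### 2.4. Local limits

Choose a point $z\in\mathbb M$ and an orthonormal frame at $z$ uniformly at random, independently of the process. The vectors $\sqrt N\exp_z^{-1}(x_n)$, for the $x_n$ within the injectivity radius of $z$, form a point process $\xi_N$ in $\mathbb R^2$. A sequence of processes with $N\to\infty$ has *local limit* $\xi$ if $\xi_N\to\xi$ in law for the vague topology.

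## 3. Main results

For a projection kernel of rank $N$, define
$$\mathcal I(K)=\frac{|\mathbb M|}{4\pi N}\iint|K(x,y)|^2\log\big(1+Nd(x,y)^2\big)\,dx\,dy .$$

**Theorem 1.** *Let $x_1,\dots,x_N$ be drawn from a projection DPP on $\mathbb M$ with $|K(x,x)-N|\le A\sqrt N$. There is a constant $C$, depending only on $\mathbb M$ and $A$, such that*
$$\mathbb E\,\big|NW_2^2-\mathcal I(K)\big|\le C,\qquad \Big|\sqrt N\,\mathbb EW_2-\sqrt{\mathcal I(K)}\Big|\le\frac{C}{\sqrt{1+\mathcal I(K)}} .$$
*In particular, for fixed $A$, a sequence of such processes satisfies $\mathbb EW_2\lesssim N^{-1/2}$ if and only if $\mathcal I(K)$ stays bounded.*

Since $|K|^2/N$ is a probability density, $\mathcal I(K)\le\frac{|\mathbb M|}{4\pi}\log N+O(1)$. It is not surprising that some kernel needs the logarithm, because jittered sampling with finely interlaced cells imitates independent points. Theorem 1 settles the question for each kernel. For instance, it shows that a single eigenspace of the sphere already reaches the upper limit.

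**Corollary 2.** *On the unit sphere $\mathbb S^2$, consider the projection onto the spherical harmonics of degrees $L-H\le\ell<L$, where $1\le H\le L$ and $N=H(2L-H)$.*

- *Uniformly in $L$ and $H$, both $N\,\mathbb EW_2^2$ and $N(\mathbb EW_2)^2$ equal $\log(L/H)+O(1)$.*
- *If $H$ is fixed and $\mathbb E_{\rm iid}$ refers to $N$ independent uniform points, then*
$$\lim_{L\to\infty}N\big(\mathbb E_{\rm iid}W_2^2-\mathbb EW_2^2\big)=2\sum_{k=1}^H\frac1k+2\log2-3 .$$

The harmonic ensemble is the case $H=L$. Its optimal rate survives exactly when a positive proportion of the degrees is kept.

**Corollary 3.** *On $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, let $K(x,y)=\sum_{j\in\Lambda}e^{2\pi i\langle j,x-y\rangle}$, where $\Lambda\subset\mathbb Z^2$ has $N$ elements. Uniformly in $\Lambda$,*
$$N\,\mathbb EW_2^2=\frac1{4\pi^2N}\sum_{0<|k|\le\sqrt N}\frac{\#\big(\Lambda\setminus(\Lambda+k)\big)}{|k|^2}+O(1).$$
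*Moreover, there is a continuous, even, $1$-homogeneous function $F$ on $\mathbb R^2$ with $|x|/2\le F(x)\le|x|$ such that the sets $\Lambda=\{j:F(j)\le L\}$ give $\sqrt N\,\mathbb EW_2\to\infty$ as $L\to\infty$.*

These statements rest on a theorem that does not use the determinantal structure. Its hypothesis is
$$\mathbb E\|u_t\|_q^q\le B\,(Nt)^{-q/2}\qquad\text{for }\ \frac1{2N}\le t\le1.\tag{$*_q$}$$

**Theorem 4.** *Let $q>2$ and $B>0$.*

*(a) There is a constant $C=C(\mathbb M,q,B)$ such that every $N$-point process on $\mathbb M$ satisfying $(*_q)$ has*
$$\mathbb E\,|W_2^2-S|\le C/N .$$

*(b) If a sequence of such processes has local limit $\xi$, then*
$$N\,\mathbb EW_2^2=N\,\mathbb ES+c+o(1),$$
*where the constant $c$ depends only on the law of $\xi$ and on the area $|\mathbb M|$.*

Under $(*_q)$ the smoothing inequality can therefore be reversed in mean, and its factor $2$ can be replaced by $1$. We do not compute $c$. The last result marks the limit of any method that uses only two intensities.

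**Proposition 5.** *Let $N=n^2$ and $k=j^2$, where $j$ divides $n$. There are two $N$-point processes on $\mathbb T^2$ with the same first and second intensities for which, respectively,*
$$N\,\mathbb EW_2^2=\frac{\log k}{4\pi}+O(1)\qquad\text{and}\qquad N\,\mathbb EW_2^2\le4,$$
*with an absolute $O(1)$. Both satisfy $(*_2)$ with an absolute constant. For every $q>2$, both satisfy $(*_q)$ with a constant depending only on $q$ and $k$.*

With $k=N$, this shows that Theorem 4(a) is false for $q=2$. With $k$ large and fixed, it shows that under $(*_q)$ no formula in the first two intensities can give $\mathbb EW_2^2$ up to $o(1/N)$.

## 4. Proofs

### 4.1. Penalized transport

In this subsection the points are deterministic. For $t>0$ let
$$\Phi(t)=\min_\nu\big\{W_2^2(\mu,\nu)+t\|\nu-1\|_2^2\big\},$$
where $\nu$ ranges over the probability densities in $L^2$. Equivalently, we minimize
$$\sum_n\int d(x_n,y)^2f_n(y)\,dy+t\Big\|\sum_nf_n-1\Big\|_2^2\qquad\text{over } f_n\ge0,\quad\int f_n=\frac1N,$$
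and put $\nu=\sum f_n$. A minimizer exists by weak compactness in $L^2$. By strong convexity, the density $\nu=\nu_t$ is unique and depends continuously in $L^2$ on $t$ and on the points. Write $w_t=\nu_t-1$.

**Lemma 6.** *The density $\nu_t$ is Lipschitz. For $f_n$-almost every $y$, the function $d(x_n,\cdot)^2+2t\nu_t$ attains its minimum at $y$, and*
$$x_n=\exp_y\big(t\nabla\nu_t(y)\big),\qquad t|\nabla\nu_t(y)|=d(x_n,y).\tag{5}$$
*Moreover, for every $t_0>0$,*
$$W_2^2(\mu,\operatorname{Vol})=\Phi(t_0)+\int_{t_0}^\infty\|w_t\|_2^2\,dt.\tag{6}$$

*Proof.* Let $g\ge0$ be bounded with mass $1/N$. Replacing $f_n$ by $(1-\varepsilon)f_n+\varepsilon g$ and letting $\varepsilon\to0$ gives
$$\int\big(d(x_n,\cdot)^2+2t\nu_t\big)(g-f_n)\ge0 .$$
Hence $d(x_n,\cdot)^2+2t\nu_t$ equals its essential infimum $a_n$ at $f_n$-almost every point. Wherever $\nu_t>0$, some $f_n$ is positive. It follows that, almost everywhere,
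$$\nu_t(y)=\frac1{2t}\max_n\big(a_n-d(x_n,y)^2\big)_+ .$$
We use this Lipschitz representative, for which $d(x_n,\cdot)^2+2t\nu_t\ge a_n$ everywhere. Almost every $y$ lies outside the cut locus of $x_n$ and is a point of differentiability of $\nu_t$. If such a $y$ is a minimum point, the gradient vanishes there, and this is (5).

The function $\Phi$ is a minimum of affine functions of $t$. It is therefore concave, with $\Phi'(t)=\|w_t\|_2^2$ almost everywhere. The choice $\nu=1$ shows that $\Phi\le W_2^2(\mu,\operatorname{Vol})$, so $\|w_t\|_2\to0$ as $t\to\infty$. Then $W_2(\mu,\nu_t)\to W_2(\mu,\operatorname{Vol})$, so $\Phi(t)\to W_2^2(\mu,\operatorname{Vol})$. This proves (6). ∎

The linear counterpart of $w_t$ is
$$v_t=(1+t\Delta)^{-1}u_s=\frac1t\int_0^\infty e^{-\tau/t}u_{s+\tau}\,d\tau,\qquad s=\frac1{2N}.$$
Since $\int_0^\infty(1+t\lambda)^{-2}dt=1/\lambda$, we have
$$S=\int_0^\infty\|v_t\|_2^2\,dt.\tag{7}$$
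We compare the integrands in (6) and (7) by interpolating between an $L^1$ estimate and an $L^q$ estimate.

**Lemma 7.** *For $t\ge1/N$,*
$$\|w_t-v_t\|_1\lesssim\frac{\Phi(t)+s}{t}\,\big(1+\log (Nt)\big).$$

*Proof.* We omit the index $t$. Let $\phi$ be smooth. Taylor's formula along the geodesics in (5) gives
$$\Big|\int\phi\,d\mu-\int\phi\,\nu-t\int\langle\nabla\phi,\nabla\nu\rangle\,\nu\Big|\le\tfrac12\|\nabla^2\phi\|_\infty W_2^2(\mu,\nu).$$
We have $\nu\nabla\nu=\nabla h$ with $h=w+w^2/2$. After integrating by parts and moving the term with $w^2$ to the right, we get
$$\Big|\int\phi\,d(\mu-\operatorname{Vol})-\int w\,(1+t\Delta)\phi\Big|\lesssim\|\nabla^2\phi\|_\infty\Phi(t).$$
Take $\phi=(1+t\Delta)^{-1}P_sg$ with $|g|\le1$. The left-hand side becomes $|\int g\,(v-P_sw)|$. By (3),
$$\|\nabla^2\phi\|_\infty\lesssim\frac1t\int_0^\infty\frac{e^{-\tau/t}}{s+\tau}\,d\tau\lesssim\frac{1+\log (Nt)}t .$$
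This gives the required bound for $\|v-P_sw\|_1$. Next, (5) gives $\|\nabla h\|_1=\int\nu|\nabla\nu|\le\sqrt{\Phi(t)}/t$. Therefore
$$\|w-P_sw\|_1\le\|w\|_2^2+\|h-P_sh\|_1\lesssim\frac{\Phi(t)+\sqrt{s\,\Phi(t)}}t\lesssim\frac{\Phi(t)+s}t .\qquad∎$$

For a real number $a$, let $\tilde a$ be its truncation to $[-1,1]$. For $q>2$ put
$$J_t=\int w_t^2\,|\tilde w_t|^{q-2}.$$

**Lemma 8.** *For every probability density $\sigma\in L^q$,*
$$J_t\lesssim_q\|\sigma-1\|_q^q+t^{-q/2}\,W_q^q(\mu,\sigma).$$

*Proof.* Choose the index $n$ uniformly. Let $Y$ have conditional density $Nf_n$, and let $(x_n,Z)$ be an optimal coupling for $W_q(\mu,\sigma)$. Then $Y$ has law $\nu$ and $Z$ has law $\sigma$. By the minimum property in Lemma 6, almost surely
$$w(Y)\le w(Z)+\delta,\qquad\delta=\frac{d(x_n,Z)^2}{2t}.$$
The function $\psi(a)=a|\tilde a|^{q-2}$ is increasing, with $\psi'(a)\le(q-1)|\tilde a|^{q-2}$. Young's inequality and the bound $\tilde\delta^{\,q-2}\le\delta^{q/2-1}$ give
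$$\psi(a+\delta)-\psi(a)\le C\delta\big(|\tilde a|^{q-2}+\tilde\delta^{\,q-2}\big)\le\tfrac12|\tilde a|^q+C\delta^{q/2}.$$
We apply this with $a=w(Z)$ and take expectations:
$$\int\psi(w)(\nu-\sigma)\le\frac12\int|\tilde w|^q\sigma+Ct^{-q/2}W_q^q(\mu,\sigma).$$
Now $\nu-\sigma=w-(\sigma-1)$ and $J_t=\int w\psi(w)$. With $q'=q/(q-1)$ we have, pointwise,
$$|\tilde w|^q\le w\psi(w),\qquad|\tilde w|^q\le|\psi(w)|,\qquad|\psi(w)|^{q'}\le w\psi(w).$$
Hölder's inequality then yields
$$J_t\le\tfrac12J_t+\tfrac32J_t^{1/q'}\|\sigma-1\|_q+Ct^{-q/2}W_q^q(\mu,\sigma).$$
Since $J_t$ is finite, the lemma follows. ∎

We will use $\sigma=P_t\mu$. For this choice a rough transport bound is enough.

**Lemma 9.** *For $t\ge1/N$,*
$$W_q(\mu,P_t\mu)\lesssim_q N^{-1/2}+\int_{1/N}^t\tau^{-1/2}\|u_{\tau/2}\|_q\,d\tau.$$

*Proof.* By (3), $W_q(\mu,P_{1/N}\mu)\lesssim N^{-1/2}$. The densities $\rho_\tau=P_\tau\mu$ are transported by the flow of the smooth field $-\nabla\log\rho_\tau$. By Minkowski's inequality it is thus enough to show that
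$$\int|\nabla\rho_\tau|^q\rho_\tau^{1-q}\lesssim\tau^{-q/2}\|u_{\tau/2}\|_q^q .$$
On $\{\rho_\tau\ge1/2\}$ this follows from (3), since $\nabla\rho_\tau=\nabla P_{\tau/2}u_{\tau/2}$. The complement $E$ has volume at most $2^q\|u_\tau\|_q^q$. There we use Jensen's inequality and (2):
$$|\nabla\rho_\tau|^q\rho_\tau^{1-q}\le\int|\nabla\log p_\tau(x,\cdot)|^q\,p_\tau(x,\cdot)\,d\mu(x)\lesssim\tau^{-q/2}\rho_{C_0\tau}\le\tau^{-q/2}\big(2+|u_{C_0\tau}|^q\big).$$
It remains to integrate over $E$ and to recall that $\|u_\tau\|_q$ is nonincreasing in $\tau$. ∎

### 4.2. Reversing the smoothing inequality

*Proof of Theorem 4(a).* Constants may now depend on $\mathbb M$, $q$ and $B$. For a random function $f$ write $[f]_p=(\mathbb E\|f\|_p^p)^{1/p}$. For $t\ge1$ we have $\|u_t\|_\infty\lesssim e^{-\lambda_1t}\|u_{1/2}\|_2$. Hence $(*_q)$ gives $[u_t]_q\lesssim(Nt)^{-1/2}$ for all $t\ge s$.

Let $t\ge1/N$, and put $a=Nt$ and $\mathcal L=1+\log a$. Minkowski's inequality and Lemma 9 give
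$$[v_t]_q\lesssim a^{-1/2},\qquad \big(\mathbb EW_q^q(\mu,P_t\mu)\big)^{1/q}\lesssim\mathcal L\,N^{-1/2}.$$
We use $P_t\mu$ as a competitor for $\Phi(t)$ and as the density $\sigma$ in Lemma 8. This gives
$$N\,\mathbb E\Phi(t)\lesssim\mathcal L^2,\qquad \mathbb EJ_t\lesssim\mathcal L^qa^{-q/2}.\tag{8}$$
Each of the quantities $\|\tilde w_t\|_q^q$, $\|w_t-\tilde w_t\|_1$ and $\|w_t\|_2^2-\|\tilde w_t\|_2^2$ lies between $0$ and $J_t$. Together with Lemma 7, this shows that
$$[\tilde w_t-v_t]_1\lesssim\mathcal L^3a^{-1},\qquad[\tilde w_t]_q+[v_t]_q\lesssim\mathcal L\,a^{-1/2}.$$
Let $\kappa=\frac{q-2}{2q-2}\in(0,\frac12)$, so that $[f]_2\le[f]_1^\kappa[f]_q^{1-\kappa}$. Then $[\tilde w_t-v_t]_2\lesssim\mathcal L^2a^{-(1+\kappa)/2}$. Since $q/2>1+\kappa$,
$$\mathbb E\big|\|w_t\|_2^2-\|v_t\|_2^2\big|\le\mathbb EJ_t+[\tilde w_t-v_t]_2[\tilde w_t+v_t]_2\lesssim a^{-1-\kappa/4}.$$

This bound is integrable in $a$. For $T\ge1$ define
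$$Y_T=N\Phi(T/N)-N\int_0^{T/N}\|v_t\|_2^2\,dt .$$
Subtracting (7) from (6), we obtain
$$\mathbb E\,\big|N(W_2^2-S)-Y_T\big|\lesssim T^{-\kappa/4}.\tag{9}$$
Finally, $\mathbb E|Y_1|\lesssim1$ by (8) and the bound $\|v_t\|_2\le\|u_s\|_2$. ∎

### 4.3. The constant term

*Proof of Theorem 4(b).* The estimate (9) is uniform in $N$. It is therefore enough to fix $T$ and show that the expectation of each term of $Y_T$ has a limit that depends only on $T$, $|\mathbb M|$ and the law of $\xi$. We only use radii $R$ for which $\xi$ almost surely has no point on the circle $|x|=R$. This excludes at most countably many values.

*The linear term.* Expanding in eigenfunctions gives
$$N\int_0^{T/N}\|v_t\|_2^2\,dt=\int_0^\infty e^{-a/T}\,\big\|u_{(1+a)/(2N)}\big\|_2^2\,da .$$
Fix $b\ge1/2$ and let $z$ be uniform. Then $P_{b/N}\mu(z)$ converges in law to
$$\frac{|\mathbb M|}{4\pi b}\sum_{x\in\xi}e^{-|x|^2/(4b)}.$$
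Indeed, (4) applies to the points within distance $R/\sqrt N$ of $z$, and by (3) the other points contribute $O(b/R^2)$ in mean. The variables $u_{b/N}(z)$ are bounded in $L^q$ uniformly in $N$ and $b$. Since $q>2$, the quantities $\mathbb E\|u_{b/N}\|_2^2$ converge, and dominated convergence applies to the integral in $a$.

*The transport term.* Let $\eta=\frac1N\sum_{n\in I}\delta_{x_n}$ be the measure of a subset of the points. For $1\le r\le\infty$ define
$$\Psi_r(\eta)=\min\Big\{N\sum_{n\in I}\int d(x_n,y)^2f_n(y)\,dy+T\Big\|\sum_{n\in I}f_n\Big\|_2^2\Big\}.$$
Here each $f_n\ge0$ has mass $1/N$ and vanishes outside $B(x_n,r/\sqrt N)$. Note that $\Psi_\infty(\mu)=N\Phi(T/N)+T$, which has bounded expectation by (8).

We first reduce to finite $r$. Take a minimizer for $\Psi_\infty(\mu)$. Remove the part of $f_n$ outside $B(x_n,r/\sqrt N)$ and spread its mass uniformly on $B(x_n,1/\sqrt N)$. Let $g$ be the total density that is added. Then $\|g\|_1\le\Psi_\infty(\mu)/r^2$, and $g\lesssim P_{1/N}\mu$ by (2). Interpolation gives $[g]_2\lesssim_Tr^{-2\kappa}$. The cost increases by at most $\|g\|_1+T(2\|\nu\|_2\|g\|_2+\|g\|_2^2)$. Hence
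$$0\le\mathbb E\Psi_r(\mu)-\mathbb E\Psi_\infty(\mu)\lesssim_Tr^{-2\kappa},$$
uniformly in $N$, and we may fix $r<\infty$.

Let $\mu_z$ be the restriction of $\mu$ to $B(z,R/\sqrt N)$. Let $V_-$ be the smallest volume of a ball of radius $R/\sqrt N$, and let $V_+$ be the largest volume of a ball of radius $(R+r)/\sqrt N$. We claim that
$$\frac1{V_+}\int\Psi_r(\mu_z)\,dz\le\Psi_r(\mu)\le\frac{V_+}{V_-^2}\int\Psi_r(\mu_z)\,dz.\tag{10}$$
For the first inequality, restrict a minimizer for $\mu$ to the points of $\mu_z$. The restricted sum is at most the full sum, and it vanishes outside $B(z,(R+r)/\sqrt N)$. Integrating in $z$ gives the bound.

For the second, choose minimizers $(f_n^z)$ for the finitely many measures $\mu_z$, with sums $\nu^z$. Let $f_n$ be the average of $f_n^z$ over $z\in B(x_n,R/\sqrt N)$. Its transport cost is at most $V_-^{-1}$ times the integral of the local transport costs, and $\sum f_n\le V_-^{-1}\int\nu^z\,dz$. For each $y$, the set of $z$ with $\nu^z(y)\ne0$ has volume at most $V_+$. The Cauchy–Schwarz inequality now gives (10).

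For uniform $z$, the variable $N\Psi_r(\mu_z)$ converges in law to
$$Z_R=\frac1{|\mathbb M|}\min\Big\{\sum_{x\in\xi,\,|x|<R}\int_{\mathbb R^2}|x-y|^2f_x(y)\,dy+T\int_{\mathbb R^2}\Big(\sum_xf_x\Big)^2dy\Big\},$$
where each $f_x\ge0$ has Lebesgue integral $|\mathbb M|$ and vanishes outside $B(x,r)$. To see this, realize $\xi_N\to\xi$ almost surely. The finitely many points in the disc converge, and the rescaled metrics converge locally uniformly to the Euclidean one. A fixed Euclidean competitor becomes admissible after translating, slightly shrinking and renormalizing each $f_x$, which gives the upper bound. Weak $L^2$ limits of the rescaled minimizers are Euclidean competitors, which gives the lower bound.

If $\mu_z$ has $k$ points, then $N\Psi_r(\mu_z)\lesssim_Tk^2$, and $k\lesssim_RP_{1/N}\mu(z)$ by (2). Since $q>2$, these variables are uniformly integrable, so their expectations converge. Put $\beta_R=|\mathbb M|\,\mathbb EZ_R/(\pi R^2)$. By (10), all the limit points of the bounded sequence $\mathbb E\Psi_r(\mu)$ lie between $(1+r/R)^{-2}\beta_R$ and $(1+r/R)^2\beta_R$. Letting $R\to\infty$, we conclude that $\lim_R\beta_R$ exists and that the sequence converges to it. ∎

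### 4.4. Finite projection kernels

*Proof of Theorem 1.* We check $(*_q)$, and then estimate the mean and the variance of $NS$.

*Moments.* A positive matrix $D$ satisfies $\det D\le e^{\operatorname{tr}(D-I)}$. By (1), therefore,
$$\mathbb Ee^{X_g}\le\exp\int(e^{g(x)}-1)K(x,x)\,dx.\tag{11}$$
For $|g|\le1$ this gives $\mathbb Ee^{X_g-\mathbb EX_g}\le\exp\big((1+A)N\|g\|_2^2\big)$. Let $\frac1{2N}\le t\le1$ and take $g=\pm c_0\sqrt{t/N}\,p_t(z,\cdot)$, with $c_0$ small. By (2), $|g|\le1$ and $N\|g\|_2^2\lesssim1$. Thus $\sqrt{Nt}\,|u_t(z)-\mathbb Eu_t(z)|$ has a bounded exponential moment. Since $|\mathbb Eu_t(z)|\le AN^{-1/2}$, condition $(*_q)$ holds for every $q$, with $B=B(\mathbb M,q,A)$.

*Mean.* We have $S=\iint G\,d\mu\,d\mu$, where by (4)
$$G(x,y)=\int_{1/N}^\infty\big(p_t(x,y)-1\big)\,dt=\frac{|\mathbb M|}{4\pi}\log\frac N{1+Nd(x,y)^2}+O(1).\tag{12}$$
The first two intensities and (1) give
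$$N\,\mathbb ES=\frac1N\iint\big(G(x,x)-G(x,y)\big)|K(x,y)|^2\,dx\,dy+\frac1N\iint G(x,y)K(x,x)K(y,y)\,dx\,dy.\tag{13}$$
The operator with kernel $G$ is positive, annihilates constants, and has norm at most $1/\lambda_1$. So the last term lies in $[0,A^2/\lambda_1]$. By (12), $N\,\mathbb ES=\mathcal I(K)+O(1)$.

*Variance.* For $m\ge1$ let $g_m=(N\lambda_m)^{-1/2}e^{-\lambda_m/(2N)}\varphi_m$, and put $b_m=\mathbb EX_{g_m}$ and $\zeta_m=X_{g_m}-b_m$. Then
$$NS=\sum_m(\zeta_m+b_m)^2,\qquad\sum_mb_m^2\le\frac{A^2}{\lambda_1},\qquad\sum_mg_m(x)^2\le\gamma:=\frac{C\log (2N)}N .$$
By (1), the covariance matrix $\Sigma$ of $(\zeta_m)$ satisfies $0\le\Sigma\le(1+A)\operatorname{diag}(\lambda_m^{-1})$. Hence $\sum b_m\zeta_m$ has bounded variance, and $\operatorname{tr}\Sigma^2\lesssim\sum\lambda_m^{-2}<\infty$ by Weyl's law. In terms of joint cumulants,
$$\operatorname{Var}\sum_m\zeta_m^2=2\operatorname{tr}\Sigma^2+\sum_{m,k}\operatorname{cum}(\zeta_m,\zeta_m,\zeta_k,\zeta_k).$$
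Expand the logarithm of the determinant in (1), as in [19]. Each cumulant is then a finite combination, with absolute coefficients, of traces
$$\operatorname{tr}(Kh_1Q_1h_2Q_2h_3Q_3h_4K).$$
Here $Q_i\in\{I,K\}$, and $(h_i)$ is an ordering of the multiplication operators $g_m,g_m,g_k,g_k$. Up to exchanging $m$ and $k$, there are two cases.

- The order is $m,m,k,k$. For any contraction $Q$ we have $\|\sum_mg_mQg_m\|\le\gamma$. So the sum of the traces over $m,k$ has modulus at most $N\gamma^2$.
- Each of the pairs $(h_1,h_2)$ and $(h_3,h_4)$ contains both indices. We bound the trace by $\|Kh_1Q_1h_2\|_{\rm HS}\|h_3Q_3h_4K\|_{\rm HS}$. The inequality $\sum_m\|Dg_m\|_{\rm HS}^2\le\gamma\|D\|_{\rm HS}^2$, applied twice, shows that the squares of each factor sum to at most $N\gamma^2$. By Cauchy–Schwarz, the same bound holds for the sum of the products.

Since $N\gamma^2\lesssim1$, we conclude that $\operatorname{Var}(NS)\lesssim1$.

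Theorem 4(a) now gives the first inequality. The second follows from the first, because $|\sqrt x-\sqrt y|\le\min\big(\sqrt{|x-y|},\,|x-y|/\sqrt y\big)$. ∎

**Remark.** Inequality (11) also holds, with $N$ in place of $K(x,x)$, for independent points whose laws add up to $N\operatorname{Vol}$. These processes therefore satisfy $(*_q)$ with $B=B(\mathbb M,q)$.

## 5. Variations of the harmonic ensemble

### 5.1. Bands of spherical harmonics

*Proof of Corollary 2.* Let $\theta=d(x,y)$, and let $\mathsf P$ denote the Legendre and Jacobi polynomials. The kernel is $K=D_L-D_{L-H}$, where $D_0=0$ and
$$D_L=\sum_{\ell<L}(2\ell+1)\mathsf P_\ell(\cos\theta)=L\,\mathsf P^{(1,0)}_{L-1}(\cos\theta).$$
In particular $K(x,x)=N$. The classical estimates [20, Theorems 7.3.3 and 7.32.2] give, for $0<\theta<\pi$,
$$(2\ell+1)\mathsf P_\ell(\cos\theta)^2\sin\theta\lesssim1,\qquad D_L^2\sin\theta\lesssim L\theta^{-2}.\tag{14}$$
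Under the probability density $|K|^2/N$, the distance $\theta$ has density $\omega=K^2\sin\theta/(2N)$ on $(0,\pi)$. Since $HL\le N\le2HL$, the estimates (14) yield
$$\omega(\theta)\lesssim\min\Big(H,\frac1{H\theta^2}\Big),\qquad\text{and hence}\qquad\int_0^\pi|\log (H\theta)|\,\omega\,d\theta\lesssim1 .$$
Because $N\ge H^2$, we have $\log(1+N\theta^2)=\log(N/H^2)+O(1+|\log (H\theta)|)$. Thus $\mathcal I(K)=\log(L/H)+O(1)$, and Theorem 1 gives the first statement.

Now fix $H$. By (14), $|K|/N\lesssim(L\sin\theta)^{-1/2}$, which tends to zero at distances of order $N^{-1/2}$. So the determinants $\det(K(x_i,x_j)/N)$, which lie in $[0,1]$, tend to $1$ at distinct rescaled points. By the method of moments, the local limit is the Poisson process of intensity $1/(4\pi)$. Independent points have the same local limit, and for them $N\,\mathbb ES=\int G(x,x)\,dx$. Theorem 4(b) and (13) give
$$N\big(\mathbb E_{\rm iid}W_2^2-\mathbb EW_2^2\big)=\int_0^\pi G(\theta)\,\omega(\theta)\,d\theta+o(1).$$

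As $N\to\infty$, the kernel $G$ tends pointwise to the Green function of the sphere,
$$-1-2\log\sin\frac\theta2=2\log2-1+2\sum_{k\ge1}\frac{\cos k\theta}k .$$
By (12) we have $|G|\lesssim1+|\log\theta|$, so the convergence also holds in $L^1(0,\pi)$. Laplace's formula [20, Theorem 8.21.2] states that
$$\mathsf P_\ell(\cos\theta)=\sqrt{\frac2{\pi\ell\sin\theta}}\,\cos\Big(\big(\ell+\tfrac12\big)\theta-\frac\pi4\Big)+O(\ell^{-3/2}),$$
uniformly on compact subsets of $(0,\pi)$. Summing over the band, we find on those sets that
$$\omega(\theta)=\frac2\pi\,\frac{\sin^2(H\theta/2)}{H\sin^2(\theta/2)}\,\cos^2\Big(\big(L-\tfrac H2\big)\theta-\frac\pi4\Big)+o(1).$$
Since $\omega\lesssim H$, the Riemann–Lebesgue lemma shows that $\omega$ converges weak-$*$ in $L^\infty(0,\pi)$ to the Fejér density
$$\frac1\pi\Big(1+2\sum_{k=1}^H\Big(1-\frac kH\Big)\cos k\theta\Big).$$
The limit of $\int G\omega$ is therefore $2\log2-1+2\sum_{k=1}^H(\frac1k-\frac1H)$, as claimed. ∎

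### 5.2. Frequency sets on the torus

*Proof of Corollary 3.* For $k\ne0$, orthogonality of the exponentials gives, as in [5, 10],
$$\mathbb E\Big|\sum_ne^{2\pi i\langle k,x_n\rangle}\Big|^2=\#\big(\Lambda\setminus(\Lambda+k)\big)\le N .$$
Hence replacing the weight $e^{-4\pi^2|k|^2/N}$ by the indicator of $|k|\le\sqrt N$ changes $N\,\mathbb ES$ by $O(1)$. The formula now follows from Theorem 4(a).

For the example, let $m_j=2^{5^j}$ and $I_j=[2^{-j}\pi,2^{1-j}\pi]$ for $j\ge1$. Define
$$\varrho(\theta)=1+2^{-j}|\sin m_j\theta|\quad\text{on }I_j,\qquad\varrho(0)=1 .$$
This extends to a continuous $\pi$-periodic function. In polar coordinates put $F=r/\varrho(\theta)$, and let $\Omega=\{F\le1\}$. The boundary of $\Omega$ has measure zero, so $N/L^2\to|\Omega|>1$. In the formula just proved, the terms with $\varepsilon L\le|k|\le L$ form a Riemann sum. Letting $L\to\infty$ and then $\varepsilon\to0$, we get
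$$\liminf_{L\to\infty}N\,\mathbb EW_2^2\ge\frac{1}{4\pi^2|\Omega|}\iint_{\substack{x\in\Omega,\ y\notin\Omega\\|x-y|\le1}}\frac{dx\,dy}{|x-y|^2}-C .$$
The double integral is at least $\int_0^1a(\delta)\delta^{-3}d\delta$, where $a(\delta)$ is the Lebesgue measure of $\{(x,y)\in\Omega\times\Omega^c:|x-y|\le\delta\}$.

Consider the region $U_j=\{\theta\in I_j,\ \frac13\le2^j(r-1)\le\frac23\}$. A point of $U_j$ lies in $\Omega$ if $|\sin m_j\theta|\ge\frac23$, and it lies outside $\Omega$ if $|\sin m_j\theta|<\frac13$. Let $C/m_j\le\delta\le2^{-j}/C$, with $C$ large. Then $U_j$ contains $\gtrsim4^{-j}\delta^{-2}$ disjoint discs of diameter $\delta$. In each of them both $\Omega$ and $\Omega^c$ have area $\gtrsim\delta^2$, so $a(\delta)\gtrsim4^{-j}\delta^2$.

Integrating over this range of $\delta$ gives a lower bound $\gtrsim(5/4)^j$ for every large $j$. The double integral is therefore infinite, and $N\,\mathbb EW_2^2\to\infty$. By Theorem 1, also $\sqrt N\,\mathbb EW_2\to\infty$. ∎

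## 6. Two processes with the same first and second intensities

*Proof of Proposition 5.* Divide $\mathbb T^2$ into $N$ square cells of side $1/n$, and group them into square blocks of $k$ cells. Both processes place $k$ points in each block, independently for different blocks.

- The first process takes $k$ independent uniform points of the block.
- The second process, with probability $1-1/k$, takes one uniform point in each cell, independently. With probability $1/k$, it chooses one cell uniformly and takes $k$ independent uniform points in it.

Label the points of a block of the second process at random. Two given labels fall in the same uniformly chosen cell with probability $1/k$. Otherwise they fall in a uniformly chosen pair of different cells. The two points are therefore independent and uniform in the block, and the processes have the same first and second intensities.

By the remark in Section 4.4, the first process satisfies $(*_q)$ with a constant that depends only on $q$. Condition $(*_2)$ involves only the first two intensities, so the second process satisfies it as well. For the second process, Hölder's inequality in each block gives
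$$\mathbb Ee^{X_g}\le\exp\Big(\frac Nk\int(e^{kg}-1)\Big).$$
The argument after (11), applied to $g/k$, then proves $(*_q)$ with a constant depending on $q$ and $k$.

To bound the cost of the second process, transport each point to its own cell when the block has one point per cell, and transport within the block otherwise. The squared diameters of a cell and of a block are at most $2/N$ and $2k/N$. Hence
$$N\,\mathbb EW_2^2\le2+\frac1k\cdot2k=4 .$$

For the first process, let $Y$ and $Y'$ be independent uniform points of one block. Independence and (12) give
$$N\,\mathbb ES=\mathbb E\big(G(Y,Y)-G(Y,Y')\big)=\frac1{4\pi}\mathbb E\log\big(1+Nd(Y,Y')^2\big)+O(1)=\frac{\log k}{4\pi}+O(1).$$
Theorem 4(a) finishes the proof. ∎

## References

[1] M. Ajtai, J. Komlós, G. Tusnády, On optimal matchings, *Combinatorica* 4 (1984).

[2] L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

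[3] L. Ambrosio, F. Stra, D. Trevisan, A PDE approach to a 2-dimensional matching problem, *Probab. Theory Related Fields* 173 (2019).

[4] B. Borda, Empirical measures and random walks on compact spaces in the quadratic Wasserstein metric, *Ann. Inst. Henri Poincaré Probab. Stat.* 59 (2023).

[5] B. Borda, P. Grabner, R. W. Matzke, Riesz energy, $L^2$ discrepancy, and optimal transport of determinantal point processes on the sphere and the flat torus, *Mathematika* 70 (2024).

[6] R. Butez, S. Dallaporta, D. García-Zelada, On the Wasserstein distance between a hyperuniform point process and its mean, arXiv:2404.09549.

[7] S. Caracciolo, C. Lucibello, G. Parisi, G. Sicuro, Scaling hypothesis for the Euclidean bipartite matching problem, *Phys. Rev. E* 90 (2014).

[8] I. Chavel, *Eigenvalues in Riemannian Geometry*, Academic Press, 1984.

[9] T. Gallouët, Q. Mérigot, A. Natale, Convergence of a Lagrangian discretization for barotropic fluids and porous media flow, *SIAM J. Math. Anal.* 54 (2022).

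[10] P. García Arias, Equidistribution of points in the Harmonic ensemble for the Wasserstein distance, arXiv:2405.17298.

[11] P. García Arias, Equidistribution of point processes on compact manifolds for $p$-Wasserstein metrics, arXiv:2612.29069.

[12] M. Goldman, M. Huesmann, F. Otto, Almost sharp rates of convergence for the average cost and displacement in the optimal matching problem, arXiv:2312.07995.

[13] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág, *Zeros of Gaussian Analytic Functions and Determinantal Point Processes*, American Mathematical Society, 2009.

[14] E. P. Hsu, Estimates of derivatives of the heat kernel on a compact Riemannian manifold, *Proc. Amer. Math. Soc.* 127 (1999).

[15] M. Huesmann, T. Leblé, The link between hyperuniformity, Coulomb energy, and Wasserstein distance to Lebesgue for two-dimensional point processes, arXiv:2404.18588.

[16] R. Jordan, D. Kinderlehrer, F. Otto, The variational formulation of the Fokker–Planck equation, *SIAM J. Math. Anal.* 29 (1998).

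[17] R. Lachièze-Rey, D. Yogeshwaran, Hyperuniformity and optimal transport of point processes, arXiv:2402.13705.

[18] P. Li, S.-T. Yau, On the parabolic kernel of the Schrödinger operator, *Acta Math.* 156 (1986).

[19] A. Soshnikov, Gaussian limit for determinantal random point fields, *Ann. Probab.* 30 (2002).

[20] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[21] Y. Xu, Random matching between distinct distributions in two dimensions, arXiv:2610.40509.
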